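# HAN'S EXACT PENALTY METHOD USES Θ(mⁿ) WORKING SETS IN THE WORST CASE IN FIXED DIMENSION n ≥ 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han's exact penalty method solves a regular, strictly convex quadratic program in finitely many iterations without keeping its iterates feasible. For $n\ge2$ variables and $m\ge4n$ constraints, we show that the worst-case number of different working sets it uses, with a fixed rule for ties, lies between $2(m/6n)^n$ and $2(6m/n)^n$. For fixed $n$ this is $\Theta(m^n)$, whereas a method with feasible iterates can use only $O(m^{\lfloor n/2\rfloor})$. The lower bound holds for every rule for deleting constraints that hold with equality, and for every penalty update that meets Han's descent threshold without being raised above a fixed multiple of it. We also show that the number of iterations is unbounded for $n=2$, $m=3$. The results assume exact arithmetic and place no limit on the length of the coefficients.

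AMS Subject Classifications: 90C20, 90C60, 52C35

Key Words: Quadratic programming, exact penalty function, working set, hyperplane arrangement, lower bound

## SIGNIFICANCE AND EXPLANATION

An active set method that accepts infeasible points does not need a feasible start. In exchange, it moves among all the regions cut out by the constraint hyperplanes, and these can far outnumber the faces of the feasible set. One might hope that an exact line search on a strictly convex penalty function would skip most of them. We show that, in each fixed dimension $n\ge2$, badly scaled constraints can make Han's method stop in a constant fraction of the largest possible number of regions.

## 1. INTRODUCTION

Let $M$ be a symmetric positive definite $n\times n$ matrix, let $A$ be an $m\times n$ matrix, and consider

$$\min\ f(x)=\tfrac12x^TMx-c^Tx\qquad\text{s.t.}\quad Ax\le b. \tag{QP}$$

The problem is *regular* if it is feasible and the active rows of $A$ are linearly independent at each feasible point. Norms are Euclidean unless marked otherwise.

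The method of Han [6] forms a working set from all violated constraints and some of those that hold with equality. It treats these constraints as equations, in the least-squares sense if necessary. It then moves toward the resulting point by an exact line search on

$$P(x,\alpha)=f(x)+\alpha\|(Ax-b)_+\|,$$

one of the exact penalty functions of [7]. The parameter $\alpha$ is raised whenever a descent test fails. Han proved finite termination on regular problems [6, Theorem 4.14] and observed that fewer than $m$ iterations usually suffice on random problems. His proof uses compactness and gives no count. We ask what count is possible.

If a method keeps its iterates feasible, the upper bound theorem [10] limits it to $O(m^{\lfloor n/2\rfloor})$ working sets for fixed $n$. Amenta and Ziegler [2], building on Klee and Minty [8], showed that this order is attained by the simplex method. Recent exponential bounds for Wolfe's method [4], and for the active set method in convex maximization under all pivot rules [3], also concern feasible iterates.

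The larger order $m^n$ is known for certain walks on the vertices of a hyperplane arrangement. Fukuda and Kaluzny [5] obtained it for the least-index criss-cross method. Rörig, Witte and Ziegler [11] obtained it for two-dimensional shadows of dual zonotopes. These are the closest results to ours. Both walks exchange one hyperplane at a time, while a step of Han's method may cross any number of hyperplanes. We know of no earlier bound of order $m^n$ for a method that takes least-squares steps with an exact line search.

We prove that Han's method attains this order, which is also the largest order possible for it. Giving up feasibility therefore at least squares the worst-case order of the number of different subproblems. The objective, the starting point and the initial penalty parameter may all be prescribed before the constraints are chosen. One set of constraints then works for all deletion rules and all penalty updates with a given growth bound, even those that inspect the data. Since we count different working sets, it does not help to store old factorizations or to act specially when a set recurs.

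The construction has two parts. In the first, the objective shortens every step, because the penalty update raises $\alpha$ only a bounded factor beyond what the current point requires. The first variable then decays at a limited rate and serves as a clock. In the second, weakly weighted constraints make each variable rise and decay many times during one decay of its predecessor. The alternate tilting of nearly parallel hyperplanes toward the next coordinate is taken from [11], which extends an example of Eppstein. Weakly coupled variables were used to lengthen a solution path in [9], and widely separated scales were used to force many iterations in [1].

Our coefficients have at least as many digits as the number of iterations they force. The bounds are therefore statements about $m$ and $n$, and they are not superlinear in the bit length of the input.

Section 2 specifies the method and the example. Section 3 gives the upper bounds and the elementary properties of the example. The lower bound is proved in Section 4. Section 5 treats problems whose penalty function is exact from the start, including one of fixed size with arbitrarily many iterations.

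## 2. THE METHOD AND THE EXAMPLE

As in [6], let $J_+(x)=\{j\mid a_j^Tx>b_j\}$ and $J(x)=\{j\mid a_j^Tx\ge b_j\}$. For an index set $I$, let $x^{(I)}$ minimize $f$ over the least-squares solutions of $A_Ix=b_I$. Let $u^{(I)}$ be the vector in the range of $A_I$ with $A_I^Tu^{(I)}=-\nabla f(x^{(I)})$. If $A_I$ has full column rank, then

$$x^{(I)}=(A_I^TA_I)^{-1}A_I^Tb_I,\qquad \|u^{(I)}\|^2=\nabla f(x^{(I)})^T(A_I^TA_I)^{-1}\nabla f(x^{(I)}). \tag{2.1}$$

Let $x^0$ and $\alpha_{-1}>0$ be given. At an infeasible point $x^k$, an iteration has the following form.

1. Choose a *working set* $I^k$ with $J_+(x^k)\subseteq I^k\subseteq J(x^k)$. The method may stop instead if $x^{(I)}$ solves (QP) for some $I$ in this range.

2. With $I=I^k$, put
$$d^k=x^{(I)}-x^k,\qquad \theta_k=\frac{\|u^{(I)}\|\,\|(Ax^k-b)_+\|}{\|A_Id^k\|}.$$

3. Choose $\alpha_k\ge\theta_k$.

4. Put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ minimizes $\phi_k(\lambda)=P(x^k+\lambda d^k,\alpha_k)$ over $\lambda\ge0$.

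The condition $\alpha_k\ge\theta_k$ gives the descent inequality [6, Theorem 3.9]

$$\phi_k'(0)\le-(d^k)^TMd^k. \tag{2.2}$$

Indeed, $\nabla f(x)^Td=-d^TMd-(u^{(I)})^TA_Id$ and $(Ax-b)_+^TAd=-\|A_Id\|^2$, so (2.2) follows from the Cauchy–Schwarz inequality.

**Definition 2.1:** For $\Gamma\ge1$, a *$\Gamma$-run* is a sequence of such iterations in which

$$\theta_k\le\alpha_k\le\max\{\alpha_{k-1},\Gamma\theta_k\}, \tag{2.3}$$

continued as long as the method has neither stopped nor reached a feasible point.

Han takes for $\alpha_k$ the first of $\alpha_{k-1},10\alpha_{k-1},100\alpha_{k-1},\dots$ that is at least $\theta_k$. Up to its first feasible iterate, his method is therefore a 10-run. Enlarging $\Gamma$ only admits more runs, so we assume $\Gamma\ge10$ in all proofs.

We now define the example. Fix integers $n\ge2$, $q\ge1$ and $m\ge2(q+1)n-1$, and put $B=10\Gamma$. Each *level* $i=1,\dots,n$ has a positive integer $D_i$, specified below. It determines the numbers

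$$\beta_{ij}=B^{-jD_i},\quad \gamma_{ij}=\frac{2(-1)^{j+1}}{\beta_{ij}}\quad(1\le j\le2q-1),\qquad \beta_{i0}=0,\quad \gamma_{i0}=-\sum_{j=1}^{2q-1}\gamma_{ij}.$$

For $S\subseteq\{0,\dots,2q-1\}$ define

$$F_{i,S}(v)=\tfrac12\sum_{j\in S}\gamma_{ij}(\beta_{ij}-v).$$

The integers $D_i$ are chosen backward, starting with $D_n=5$. Suppose that $i\ge2$ and that $D_i,\dots,D_n$ are known. Consider the finitely many sequences $v_i,\dots,v_n$ with $v_i\in\{0,1\}$ and $v_{l+1}=F_{l,S}(v_l)$, where $S$ is arbitrary and may vary with $l$. Let $G_i-2$ be the largest absolute value of any of their terms, so that $G_i\ge3$. Let $g_i$ be the least integer with $B^{g_i-1}\ge G_i$, and put

$$D_{i-1}=2qD_i+2g_i+4. \tag{2.4}$$

Finally, put

$$\Lambda=2qD_1,\qquad \eta=B^{-\Lambda-3}.$$

All these constants are fixed before the last parameter $\varepsilon>0$ is chosen.

With the convention $x_{n+1}=0$, consider the inequalities

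$$\begin{aligned}
&x_1\le0,\qquad x_i\le-1,\quad -x_i\le-1 &&(2\le i\le n),\\
&\varepsilon(x_i+\gamma_{ij}x_{i+1})\le\varepsilon^{2i-1}\beta_{ij} &&(1\le i\le n,\ 0\le j\le2q-1).
\end{aligned} \tag{2.5}$$

The $2n-1$ inequalities in the first line form the *frame*. Inequality $(i,j)$ in the second line is *gate $j$ of level $i$*. We append *filler* inequalities $0\le1$ to bring the total to $m$.

This system is infeasible, so we perturb it. Put $\tau=\varepsilon^{2n}$ and add $\tau x_1$ to every left side. Then increase each right side by at most $\tau$, in such a way that $A_Ix=b_I$ is inconsistent whenever the rows of $A_I$ are dependent. This is possible because the excluded vectors $b$ lie in finitely many proper subspaces. The resulting system $Ax\le b$ is our example. We use it with

$$f(x)=\tfrac12\|x-e_1\|^2,\qquad x^0=w_0e_1,\quad \tfrac12\le w_0\le1,\qquad \alpha_{-1}=10. \tag{2.6}$$

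## 3. BASIC PROPERTIES

We begin with the two upper bounds against which the example is to be measured.

**Theorem 3.1:** Let $m\ge n\ge2$.

(a) With a fixed rule for ties in its deletion step, Han's method uses at most $2(6m/n)^n$ different working sets.

(b) If (QP) is regular and $n$ is fixed, only $O(m^{\lfloor n/2\rfloor})$ index sets are contained in $J(x)$ for some feasible $x$.

**Proof:** We use the standard count of the faces of an arrangement. Let $V(m,n)$ be the largest number of sign vectors taken by $m$ affine functions on $R^n$. A new function splits a sign class into at most three parts, and it can split the class only if its zero hyperplane meets it. Thus $V(m,n)\le V(m-1,n)+2V(m-1,n-1)$, with $V(0,n)=V(m,0)=1$. It follows that

$$V(m,n)\le\sum_{i=0}^n2^i\binom mi\le(2em/n)^n\le(6m/n)^n.$$

Steps 1–6 of Han's direction procedure [6, Section 2] depend on $x$ only through the signs of $Ax-b$. His Step 7 chooses between the resulting set and $J(x)$. This proves (a).

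For (b), intersect the feasible set with a simplex whose interior meets every nonempty face. The result is a polytope with at most $m+n+1$ facets. By the upper bound theorem [10], it has $O(m^{\lfloor n/2\rfloor})$ faces. The set $J(x)$ is constant on the relative interior of each face, and regularity gives $|J(x)|\le n$. Each face therefore accounts for at most $2^n$ index sets. ∎

The next lemma shows that the choice (2.6) loses no generality.

**Lemma 3.2:** Let any strictly convex quadratic objective, starting point and positive initial penalty parameter be given. An invertible affine change of variables and positive scalings of $f$ and $(A,b)$ reduce them to (2.6), up to a constant in $f$. The reduction preserves regularity, $\Gamma$-runs and their working sets.

**Proof:** An affine change of variables preserves residuals, objective values and the vectors $u^{(I)}$. Make the Hessian the identity, and rotate so that the vector from $x^0$ to the unconstrained minimizer is a nonnegative multiple of $e_1$. After a dilation and a translation, $x^0$ is as in (2.6) and the objective is $\frac\nu2\|x-e_1\|^2$ plus a constant, for some $\nu>0$.

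Multiplying $f$ by $\nu$ and $(A,b)$ by $\mu>0$ multiplies $u^{(I)}$ and $\theta_k$ by $\nu/\mu$. If all penalty parameters are also multiplied by $\nu/\mu$, then (2.3) is preserved and $P$ is multiplied by $\nu$. Choose $\mu$ so that $10\nu/\mu$ is the given initial parameter. ∎

**Lemma 3.3:** The example is regular.

**Proof:** Every row has a positive coefficient of $x_1$, so $-te_1$ is feasible for large $t$. By the choice of $b$, dependent rows are never simultaneously active. ∎

For $0\le p\le2q-1$, let

$$S_p=\{0\}\cup\{j\mid p<j\le2q-1\}.$$

In particular, $S_0$ contains all the gates of a level.

**Lemma 3.4:** We have $F_{i,S_0}(v)=1$ for all $v$. Moreover, $F_{i,S_p}(0)$ equals 1 for even $p$ and 0 for odd $p$.

**Proof:** Both statements follow from $\sum_{j=0}^{2q-1}\gamma_{ij}=0$ and $F_{i,S_p}(0)=\sum_{j=p+1}^{2q-1}(-1)^{j+1}$. ∎

Call an index set $I$ *standard* if it contains the frame and no filler. Let $I_i$ be the set of gates of level $i$ that belong to $I$. Define the *target* $T(I)\in R^n$ by

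$$T_1(I)=0,\qquad T_{i+1}(I)=F_{i,I_i}(T_i(I)). \tag{3.1}$$

We describe points by the scaled coordinates $y_i=x_i/\varepsilon^{2(i-1)}$, and write $y^{(I)}$ for the scaled coordinates of $x^{(I)}$.

**Lemma 3.5:** For each standard $I$, as $\varepsilon\to0$,

$$A_I^TA_I\to\operatorname{diag}(1,2,\dots,2),\qquad y^{(I)}\to T(I),\qquad x^{(I)}\to0.$$

**Proof:** The gate rows tend to zero, which gives the first limit.

In this proof, $E(y)$ denotes various affine functions of $y$ whose coefficients, including the constant term, are $O(\varepsilon)$. Since $\tau/\varepsilon^{2i-1}\le\varepsilon$, the residual of gate $(i,j)$ is

$$r_{ij}=\varepsilon^{2i-1}\bigl(y_i-\beta_{ij}+E(y)\bigr). \tag{3.2}$$

Consider the normal equations $A_I^T(A_Ix-b_I)=0$. The first has the form $y_1+E(y)=0$. For $i\ge2$, equation $i$ reads

$$2x_i+O(\tau)+\varepsilon\sum_{j\in I_{i-1}}\gamma_{i-1,j}\,r_{i-1,j}+\varepsilon\sum_{j\in I_i}r_{ij}=0,$$

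where the constant $O(\tau)$ comes from the perturbed right sides of the frame. Division by $\varepsilon^{2(i-1)}$ gives

$$2y_i+\sum_{j\in I_{i-1}}\gamma_{i-1,j}(y_{i-1}-\beta_{i-1,j})+E(y)=0.$$

These equations converge to a nonsingular triangular system whose solution is $T(I)$. Hence $y^{(I)}\to T(I)$. The last limit follows from $T_1(I)=0$ and the definition of $y$. ∎

## 4. SLOW CONVERGENCE

The argument has three stages. We first show that, for a long time, every step leaves at least the fraction $1/B$ of the distance to $x^{(I^k)}$. We then show that a variable decaying at this limited rate must lose its gates one at a time. Finally, we show that each such decay causes $q$ complete decays of the next variable.

Consider any $\Gamma$-run on the example, with the data (2.6). Put

$$\sigma_k=\prod_{h<k}(1-\lambda_h),\qquad s_k=-\log_B\sigma_k .$$

**Definition 4.1:** Iteration $k$ is *early* if $\lambda_h<1$ for all $h<k$ and $s_k\le\Lambda$.

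**Lemma 4.2:** There is a constant $\underline\lambda>0$ such that the following holds for all sufficiently small $\varepsilon$. At each early iteration of each $\Gamma$-run, $x^k$ is infeasible, the method cannot stop, $I^k$ is standard, and

$$\underline\lambda\le\lambda_k<1-1/B.$$

**Proof:** We use induction on $k$. Put $w_k=\sigma_kw_0$, so that $\frac12B^{-\Lambda}\le w_k\le1$. By the induction hypothesis, $x^k$ is a convex combination of $x^0$, with weight $\sigma_k$, and points $x^{(I)}$ with $I$ standard. Therefore

$$\|x^k-w_ke_1\|\le\max_{I\text{ standard}}\|x^{(I)}\|=o(1)$$

as $\varepsilon\to0$. This bound does not depend on $k$ or on the run, and $w_k$ ranges over a fixed compact interval of positive numbers. The $o(1)$ terms below are therefore uniform as well.

For small $\varepsilon$, the point $x^k$ violates the whole frame and strictly satisfies the fillers. Every set $I$ allowed in Step 1 is thus standard. The corresponding point $x^{(I)}$ is near the origin and is infeasible, so the method cannot stop.

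For $I=I^k$, Lemma 3.5 and (2.1) give

$$d^k=-w_ke_1+o(1),\qquad \|u^{(I)}\|=1+o(1),\qquad \|A_Id^k\|=w_k+o(1),$$

$$\|(Ax^k-b)_+\|^2=w_k^2+2n-2+o(1).$$

Hence $\theta_k\le\sqrt{2n}/w_k$ for small $\varepsilon$. The corresponding bound holds at all earlier iterations, and the numbers $w_h$ decrease. From (2.3) and $\alpha_{-1}\le\Gamma$ we obtain

$$\alpha_k\le\Gamma\sqrt{2n}/w_k\le\bar\alpha:=2\Gamma\sqrt{2n}\,B^\Lambda. \tag{4.1}$$

The constant $\bar\alpha$ does not depend on $\varepsilon$.

At $\lambda=1-1/B$, the trial point is $\omega e_1+o(1)$ with $\omega=w_k/B$. Using (4.1) and $2n/(2n-2)\le2$, we find

$$\phi_k'(1-1/B)=w_k\Bigl(1-\omega-\frac{\alpha_k\omega}{\sqrt{\omega^2+2n-2}}\Bigr)+o(1)\ \ge\ w_k\Bigl(1-\frac1B-\frac{\sqrt2\,\Gamma}{B}\Bigr)+o(1).$$

Since $B=10\Gamma$, this is positive for small $\varepsilon$. Convexity gives $\lambda_k<1-1/B$.

It remains to bound the step from below. Write $d=d^k$. On the segment from $x^k$ to $x^{(I)}$, the residual $r=Ax-b$ satisfies $\|r_+\|\ge1$. There $r_+/\|r_+\|$ is the projection of $r_+$ onto the unit ball, so it is a 1-Lipschitz function of $r$. Thus $\phi_k'$ has Lipschitz constant at most $d^TMd+\alpha_k\|Ad\|^2$ on $[0,1]$. Both $d^TMd$ and $\|Ad\|^2$ equal $w_k^2+o(1)$. With (2.2), this gives $\lambda_k\ge\underline\lambda:=1/(1+2\bar\alpha)$. ∎

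Consequently $s_k$ increases by less than 1 at each early iteration, and it eventually exceeds $\Lambda$. Write $y^k$ for the scaled coordinates of $x^k$, and put $T^k=T(I^k)$.

**Lemma 4.3:** For all sufficiently small $\varepsilon$, the early iterations of every $\Gamma$-run have the following properties.

(a) If $h<k$, then for each $i$,
$$y_i^k=\rho\,y_i^h+(1-\rho)(v+\zeta),$$
where $\rho=B^{s_h-s_k}$, $|\zeta|\le\eta$, and $v$ is a convex combination of $T_i^h,\dots,T_i^{k-1}$.

(b) If $y_i^k\ge\beta_{ij}+\eta$, then $j\in I_i^k$. If $y_i^k\le\beta_{ij}-\eta$, then $j\notin I_i^k$.

**Proof:** By Lemma 3.5 we may assume $\|y^{(I)}-T(I)\|_\infty\le\eta$ for all standard $I$. Part (a) follows by iterating $y^{k+1}=(1-\lambda_k)y^k+\lambda_ky^{(I^k)}$.

By (a), the vectors $y^k$ are bounded independently of $\varepsilon$ and of the run. The term $E(y^k)$ in (3.2) is therefore less than $\eta$ in absolute value when $\varepsilon$ is small. The gate is then violated in the first case of (b) and strictly satisfied in the second. ∎

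From now on, $\varepsilon$ is fixed so that Lemmas 4.2 and 4.3 hold.

**Definition 4.4:** An early iteration $h$ *opens a sweep of level $i$* if

(i) $B^{-4}\le y_i^h\le2$;

(ii) $|y_l^h|\le G_{i+1}$ for all $l$ with $i<l\le n$;

(iii) $s_h+2qD_i\le\Lambda$, and $T_i^k=0$ whenever $s_h\le s_k\le s_h+2qD_i$.

The *age* of an iteration $k\ge h$ is $t_k=s_k-s_h-\log_By_i^h$. The *sweep* consists of the iterations $h,h+1,\dots$ for as long as $t_k\le2qD_i-1$.

By (i), we have $-1\le t_h\le4$. Every iteration of the sweep therefore satisfies $s_k\le s_h+2qD_i$ and is early. For $4\le t\le2qD_i-2$, let $k(t)$ be the first iteration of age at least $t$. By Lemma 4.2 it exists, belongs to the sweep, and satisfies

$$t\le t_{k(t)}<t+1. \tag{4.2}$$

**Lemma 4.5:** Let $k$ belong to a sweep of level $i$.

(a) The set $I_i^k$ is one of $S_0,\dots,S_{2q-1}$. It is $S_0$ if $t_k\le D_i-1$, and it is $S_p$ if $pD_i+1\le t_k\le(p+1)D_i-1$.

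(b) If $i<n$, then $T_{i+1}^k\in\{0,1\}$ and $|y_l^k|\le G_{i+1}$ for all $l>i$.

**Proof:** Condition (iii) and Lemma 4.3(a) give $|y_i^k-B^{-t_k}|\le\eta$. The number $B^{-t_k}$ and all the numbers $\beta_{ij}$ with $j\ge1$ are at least $B^{-\Lambda}=B^3\eta$. In particular $y_i^k\ge\eta$, so $0\in I_i^k$.

Let $j\ge1$. If $t_k\le jD_i-1$, then $y_i^k\ge B\beta_{ij}-\eta\ge\beta_{ij}+\eta$, so $j\in I_i^k$. If $t_k\ge jD_i+1$, then $y_i^k\le\beta_{ij}/B+\eta\le\beta_{ij}-\eta$, so $j\notin I_i^k$. At most one $j$ is left undecided, and in that case $I_i^k$ is $S_{j-1}$ or $S_j$. This proves (a).

Since $T_i^k=0$, Lemma 3.4 gives $T_{i+1}^k\in\{0,1\}$ throughout the sweep. By the definition of $G_{i+1}$, it follows that $|T_l^k|\le G_{i+1}-2$ for $l>i$. The bound on $y_l^k$ now follows from (ii) and Lemma 4.3(a). ∎

While a variable is rising, the later variables may receive very large targets. The next proof handles this by letting the variable rest above all its gates until the later variables have recovered.

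**Lemma 4.6:** Let $i<n$, and let $p\in\{1,3,\dots,2q-1\}$. Every sweep of level $i$ contains a sweep of level $i+1$ throughout which $I_i^k=S_p$.

**Proof:** Write $D=D_i$, $G=G_{i+1}$ and $g=g_{i+1}$. All ages refer to the given sweep. Put

$$k_1=k(pD-2g-3),\quad k_2=k(pD-g-2),\quad k_3=k(pD-1),\quad k_4=k(pD+1).$$

These are defined, because (2.4) gives $pD-2g-3\ge(p-1)D+4$ and $pD+1\le2qD-2$. By (4.2),

$$s_{k_2}-s_{k_1}\ge g,\qquad s_{k_3}-s_{k_2}\ge g,\qquad s_{k_4}-s_{k_3}<3.$$

We verify that $k_4$ opens a sweep of level $i+1$.

*Condition (i).* For $k_1\le k<k_3$, Lemma 4.5 gives $I_i^k=S_{p-1}$, and hence $T_{i+1}^k=1$. It also gives $|y_{i+1}^{k_1}|\le G$. By Lemma 4.3(a),

$$|y_{i+1}^k-1|\le(G+1)B^{-g}+\eta\le\tfrac12\qquad(k_2\le k\le k_3).$$

Between $k_3$ and $k_4$, the targets $T_{i+1}^k$ lie in $\{0,1\}$. Applying Lemma 4.3(a) from $k_3$, we see that $y_{i+1}^k$ stays between $\frac12B^{-3}-\eta$ and $\frac32+\eta$ in that range. Thus

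$$B^{-4}\le y_{i+1}^k\le2\qquad(k_2\le k\le k_4). \tag{4.3}$$

*Condition (ii).* There is nothing to prove if $i+1=n$, so let $i+1<n$. Since $D_{i+1}\ge5$, all the thresholds $\beta_{i+1,j}$ are at most $B^{-5}$. By (4.3) and Lemma 4.3(b), we have $I_{i+1}^k=S_0$ for $k_2\le k\le k_4$. Lemma 3.4 then gives $T_{i+2}^k=1$, whatever the value of $T_{i+1}^k$. Hence $|T_l^k|\le G_{i+2}-2$ for these $k$ and all $l\ge i+2$. As $|y_l^{k_2}|\le G$ by Lemma 4.5(b), we obtain

$$|y_l^{k_4}|\le B^{-g}G+(G_{i+2}-2)+\eta\le G_{i+2}.$$

*Condition (iii).* The interval $[s_{k_4},\,s_{k_4}+2qD_{i+1}]$ corresponds to ages between $pD+1$ and

$$pD+2+2qD_{i+1}\le(p+1)D-1.$$

It therefore lies within the given sweep, and its right end is at most $\Lambda$. For $s_k$ in this interval, Lemma 4.5 gives $I_i^k=S_p$. Since $p$ is odd, $T_{i+1}^k=0$. This proves (iii), and it also shows that $I_i^k=S_p$ throughout the new sweep. ∎

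The lower bound now follows by counting.

**Theorem 4.7:** Let $n\ge2$, $q\ge1$, $m\ge2(q+1)n-1$ and $\Gamma\ge1$. Let a strictly convex quadratic $f$ on $R^n$, a starting point and a positive initial penalty parameter be given. Then there are $m$ constraints for which (QP) is regular and every $\Gamma$-run uses at least $2q^n$ different working sets, all at infeasible points.

**Proof:** By Lemmas 3.2 and 3.3, it suffices to treat the example with the data (2.6). We claim that the tuple $(I_i^k,\dots,I_n^k)$ takes at least $2q^{n-i+1}$ values during any sweep of level $i$.

For $i=n$, Lemma 4.5 gives $I_n^k=S_0$ at the opening iteration. It gives $I_n^k=S_p$ at $k=k(pD_n+1)$ for $1\le p\le2q-1$. These are $2q$ different values.

For $i<n$, Lemma 4.6 supplies $q$ sweeps of level $i+1$, on which $I_i^k$ has $q$ different constant values. The claim follows by downward induction.

Iteration 0 opens a sweep of level 1, because $y^0=w_0e_1$, $2qD_1=\Lambda$, and $T_1^k=0$ at every early iteration. This sweep uses at least $2q^n$ working sets, and its iterates are infeasible by Lemma 4.2. ∎

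**Corollary 4.8:** Let $W(m,n)$ be the largest number of different working sets that Han's method, with a fixed rule for ties, uses on a regular problem with $n$ variables and $m$ constraints. If $n\ge2$ and $m\ge4n$, then

$$2\Bigl(\frac m{6n}\Bigr)^n\le W(m,n)\le2\Bigl(\frac{6m}n\Bigr)^n.$$

The lower bound holds even when $M$ is the identity and the method starts at the unconstrained minimizer.

**Proof:** Apply Theorem 4.7 with $\Gamma=10$ and $q=\lfloor m/2n\rfloor-1$. Since $\lfloor t\rfloor-1\ge t/3$ for $t\ge2$, we have $q\ge m/6n$. The upper bound is Theorem 3.1(a). ∎

## 5. EXAMPLES WITH AN EXACT INITIAL PENALTY

The feasible set in Section 2 is far from the starting point, so one might attribute the slow progress to near infeasibility. One more variable removes this explanation.

If $(x^*,u^*)$ is a Karush–Kuhn–Tucker pair, then $f(x)+(u^*)^T(Ax-b)\ge f(x^*)$ for all $x$. Hence

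$$P(x,\alpha)\ge f(x^*)+(\alpha-\|u^*\|)\,\|(Ax-b)_+\|.$$

For $\alpha>\|u^*\|$, the function $P(\cdot,\alpha)$ is therefore *exact*, meaning that its minimizer is $x^*$.

**Theorem 5.1:** Let $n\ge2$, $q\ge1$, $m\ge2(q+1)n$ and $\Gamma\ge1$. There is a regular problem with $n+1$ variables, $m$ constraints and identity Hessian that has the following properties.

(a) Some point within distance 3 of the unconstrained minimizer satisfies every constraint with slack at least 1.

(b) The function $P(\cdot,\alpha)$ is exact for all $\alpha>3$.

(c) Every $\Gamma$-run that starts at the unconstrained minimizer with $\alpha_{-1}=10$ uses at least $2q^n$ different working sets.

**Proof:** Take (2.5), filled to $m-1$ inequalities, and introduce a variable $\xi$. Add $\xi$, in place of $\tau x_1$, to every left side, and append the constraint $\xi/\tau\le0$. Increase the right sides by at most $\tau$ as before. Let

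$$f(\xi,x)=\tfrac12(\xi-\tau\varepsilon)^2+\tfrac12\|x-e_1\|^2.$$

For small $\varepsilon$, the point $(\xi,x)=(-2,0)$ satisfies (a) and has objective value at most 3. In particular the problem is feasible, and the choice of right sides makes it regular. Evaluating the Lagrangian at this point gives $0\le f(\xi^*,x^*)\le3-\|u^*\|_1$. This proves (b).

For (c), change to the variable $x_0=\xi/\tau$, which does not affect the runs. Each old row now contains the term $\tau x_0$, and the new row is $x_0\le\delta$ with $0\le\delta\le\tau$. The first term of $f$ becomes $\frac12\tau^2(x_0-\varepsilon)^2$, and $x_0$ starts at $\varepsilon$. Regard the new row as part of the frame, and put $y_0=x_0/\varepsilon$.

Formula (3.2) and the scaled normal equations in Lemma 3.5 keep their form. The additional normal equation, divided by $\varepsilon$, is $y_0+E(y)=0$. Hence $y_0^{(I)}\to0$, the other scaled coordinates tend to $T(I)$, and $A_I^TA_I\to\operatorname{diag}(1,1,2,\dots,2)$.

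In the induction of Lemma 4.2, we now have $x_0^k=\varepsilon(\sigma_k+o(1))>\tau$. The new row is therefore violated at every early iteration. Its residual is $o(1)$, as are the $x_0$-components of $d^k$ and $\nabla f$. All the estimates in that proof are consequently unchanged. The rest of Section 4 uses only Lemma 4.2, formula (3.2) and the limits of the scaled points $y^{(I)}$, so it proves (c). ∎

The last example shows that Theorem 3.1(a) has no counterpart for the number of iterations. Here $\Gamma\theta_k$ in (2.3) may be replaced by an arbitrarily fast growing function of $\theta_k$. For $K\ge10$, consider

$$\min\ \tfrac12(x_1-1)^2+\tfrac12(x_2-1/K)^2\qquad\text{s.t.}\quad x_1\le0,\quad Kx_2\le0,\quad x_2\le-1. \tag{5.1}$$

This problem is regular. Its solution is $(0,-1)$, with multipliers $(1,0,1+1/K)$, so $P(\cdot,\alpha)$ is exact for $\alpha\ge2$.

**Theorem 5.2:** Fix $\alpha_{-1}\ge2$, a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ and an integer $N\ge1$. Apply the iteration of Section 2 to (5.1) from $x^0=(1,1/K)$, with

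$$\max\{\alpha_{k-1},\theta_k\}\le\alpha_k\le\max\{\alpha_{k-1},\psi(\theta_k)\}.$$

For all sufficiently large $K$, the method performs at least $N$ iterations and $x^0,\dots,x^N$ are infeasible. For Han's update with $\alpha_{-1}=10$, it suffices to take $K=4\cdot10^N$.

**Proof:** Put $\kappa=1/(1+K^2)$ and $v=\kappa+1/K$. For $I=\{1,2,3\}$, formula (2.1) gives the infeasible point $x^{(I)}=(0,-\kappa)$, and $\|u^{(I)}\|^2=1+\kappa v^2\le1.001$. The line through $x^{(I)}$ and $x^0$ consists of the points

$$x(\sigma)=(\sigma,\ \sigma v-\kappa).$$

For $1/K\le\sigma\le1$, the point $x(\sigma)$ violates all three constraints, so the working set there is $I$. The norm $R$ of its residual satisfies

$$R^2=1-\kappa+\mu^2\sigma^2,\qquad \mu^2=2+2/K+1/K^2+\kappa\in[2,\,2.22].$$

Thus $0.99\le R^2\le3.22$, and at such a point

$$\theta=\frac{\|u^{(I)}\|R}{\mu\sigma}\le\frac2\sigma,\qquad \frac{d}{d\sigma}P(x(\sigma),\alpha)=-(1-\sigma)(1+v^2)+\frac{\alpha\mu^2\sigma}R\le-(1-\sigma)+3\alpha\sigma.$$

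Suppose that $x^k=x(\sigma_k)$ with $1/K\le1/(4\alpha_{k-1})\le\sigma_k\le1$. Then $\theta_k\le8\alpha_{k-1}$. If also $4\alpha_k\le K$, then $\sigma=1/(4\alpha_k)$ lies in $[1/K,\sigma_k]$, and the derivative there is at most $-\frac78+\frac34<0$. By convexity, the line search returns $x^{k+1}=x(\sigma_{k+1})$ with $1/(4\alpha_k)\le\sigma_{k+1}\le\sigma_k$.

Define $\hat\alpha_{-1}=\alpha_{-1}$ and $\hat\alpha_k=\max\{\hat\alpha_{k-1},\psi(8\hat\alpha_{k-1})\}$. These numbers do not depend on $K$. If $K\ge\max\{10,4\hat\alpha_{N-1}\}$, induction gives $\alpha_k\le\hat\alpha_k$ and $\sigma_{k+1}\ge1/K$ for $k<N$. This proves the first assertion.

Under Han's update with $\alpha_{-1}=10$, the bound $\theta_0\le2$ gives $\alpha_0=10$, and the bound $\theta_k\le8\alpha_{k-1}$ gives $\alpha_k\le10\alpha_{k-1}$. The same induction then yields $\alpha_k\le10^{k+1}$ for $k<N$, so $K=4\cdot10^N$ suffices. ∎

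All three examples rely on a penalty parameter that stays tied to the current threshold $\theta_k$. They do not cover a parameter that is computed from the constraints in advance and is so large that it never needs to be raised. We have not determined whether the order $m^n$ is attained in that case.
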